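\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3.2cm,right=3.2cm,top=2cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tols}{~\stackrel{\mathcal{L}-(s)}{\longrightarrow}~}
\newcommand{\pn}{\stackrel{\P}{\longrightarrow}}

\begin{document}

\title{A short proof of the Vetter--Zwingmann central limit theorem for
quadratic variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the stable central limit theorem for realized
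variance sampled at exit times from a regular grid. As in the original result of
Vetter and Zwingmann, drift and volatility are deterministic and continuous, the
volatility is positive, and the jumps have finite activity and a deterministic
compensator. Both parts of the limit, and their joint convergence, follow from
one gambler's ruin argument and one bounded martingale.
\end{abstract}

\section{Introduction}

Realized variance, the sum of the squared increments between observations, is
the basic estimator of the quadratic variation of a semimartingale $X$. For an
It\^o semimartingale and equidistant data its error is described by the stable
central limit theorem of \cite{jacod2008}. The limit is the sum of a Brownian
integral and of a term which attaches a random weight to each jump of $X$.
\cite{bibvet2015} obtain a limit of the same structure for irregular but
exogenous sampling.

Less is known when the path itself triggers the observations. Continuous
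processes are treated by \cite{fukasawa2010} and \cite{lietal2014}, and by
\cite{fukros2012} for hitting times of a grid. Jumps were included by
\cite{vetzwi2017}. They prove a stable central limit theorem, at a fixed time,
for exit times from a regular grid, assuming deterministic characteristics,
continuous drift, continuous positive volatility and jumps of finite activity.
Their proof, the only one we know of, combines the theorem of
\cite{fukros2012} with renewal theory and a rather delicate separation of the
two parts of the limit.

The purpose of this note is to prove the same theorem directly. Up to a
negligible term, the estimation error is a stochastic integral whose integrand
is the distance of $X$ from its last observed value. Measured in units of the
mesh, this integrand is bounded by one. We show that it forgets the past and has
the limiting density $(1-|y|)_+$, and the theorem then follows from the
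computation of a characteristic function. No other central limit theorem is
used, and we need neither renewal theory, nor the law of an exit time, nor a
change of measure or of time.

Several ingredients have a history. Writing the error as a stochastic integral
is standard; see \cite{jacpro1998} and \cite{fukasawa2011}. It goes back to
\cite{rootzen1980} that time averages of the integrand and of its square
determine the stable limit of a Brownian integral, and the use of exponential
martingales for such purposes is classical \citep[Chapter VIII]{jacshi2003}. For
Brownian motion the triangular limit is known from \cite{grikan2002} and
\cite{browik2010a}. Closest to our argument is Theorem 3.3 of
\cite{browik2010b}, who derive it for continuous diffusions by taking fractional
parts and reversing time. What we add is an elementary conditional version of
their argument, and the observation that this single fact yields the whole
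theorem, jumps included.

Section \ref{known} recalls the existing proof and indicates which of its steps
become unnecessary. The model and the theorem are stated in Section \ref{endog},
followed by some comments. Section \ref{app} contains the complete proof.

\section{The known approach: Decomposition and renewal theory} \label{known}

The argument of \cite{vetzwi2017} serves only for comparison and is not used
later. A change of measure and a time change reduce their model to $X=C+J$, with
$C$ a multiple of Brownian motion and $J$ the jump part. Once every jump is
large enough to cause an observation, the error splits into the error for $C$
and the mixed term
\[
2\sum_{S_p\le t}\Delta J_{S_p}\big(C_{S_p}-C_{\tau_n^-(S_p)}\big),
\]
where the $S_p$ are the jump times and $\tau_n^-(s)$ is the last observation
time strictly before $s$. The first part is handled by the theorem of
\cite{fukros2012}. For the second, a renewal theorem gives the limit law of the
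rescaled age $s-\tau_n^-(s)$, which is combined with explicit formulas for
Brownian motion killed at two barriers. Since the two limits come from different
sources, their joint convergence takes most of the work. Neighbourhoods of the
jumps are removed, their contribution is estimated by fourth moments, and the
continuous theorem is applied conditionally on the Brownian increments within
these neighbourhoods.

We avoid this by noting that both parts are integrals of the same bounded
process, against $dC$ and $dJ$ respectively. Only the position of the last
observation enters this process, so its age plays no role. Moreover,
boundedness controls the contribution of a short time interval by It\^o's
isometry alone. Joint convergence then reduces to the two-line recursion
\eqref{rec1}--\eqref{rec2} below.

\section{The result: Sampling on a regular grid} \label{endog}

On a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$ satisfying the
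usual conditions, let
\begin{align} \label{model}
X_t=\int_0^t a_s\,ds+\int_0^t\sigma_s\,dW_s+J_t.
\end{align}
Here $W$ is a standard $(\F_t)$-Brownian motion, and $a$ and $\sigma>0$ are
deterministic continuous functions. The adapted process
$J_t=\sum_{s\le t}\Delta J_s$ has finitely many jumps on bounded intervals, at
times $0<S_1<S_2<\dots$, and its jump measure has a deterministic compensator.

Fix $c>0$ and positive numbers $\epsilon_n\to0$, and write
$\delta_n=c\epsilon_n$ for the mesh of the grid. For $k\in\Z$ put
\[
A_y=\begin{cases}
[(k-1)\delta_n,(k+1)\delta_n], & y=k\delta_n,\\
[k\delta_n,(k+1)\delta_n], & k\delta_n<y<(k+1)\delta_n.
\end{cases}
\]
Starting from $\tau_0^n=0$, the observation times and the realized variance are
\[
\tau_j^n=\inf\{s>\tau_{j-1}^n: X_s\notin A_{X_{\tau_{j-1}^n}}\},\qquad
RV(X,X)_t^n=\sum_{0<\tau_j^n\le t}(X_{\tau_j^n}-X_{\tau_{j-1}^n})^2.
\]
These times increase strictly as long as they are finite, because $y$ is
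interior to $A_y$. They do not accumulate. Otherwise, as the jumps are isolated,
successive observations would eventually be neighbouring grid points, and $X$
would have no left limit at the accumulation point.

The limit is defined on a product extension of the probability space. It carries
a Brownian motion $W'$ and variables $\eta_1,\eta_2,\dots$, independent of each
other and of $\F$, where each $\eta_p$ has the density
\begin{align} \label{dens}
h(y)=1_{[-1,1]}(y)\int_0^\infty\sum_{m\in\Z}
\big(\varphi_z(y-4m)-\varphi_z(y+2+4m)\big)\,dz
\end{align}
and $\varphi_z(x)=(2\pi z)^{-1/2}e^{-x^2/(2z)}$.

\begin{theorem}[\citealp{vetzwi2017}] \label{thm1}
Under the assumptions of this section, for each $t\ge0$,
\begin{align*}
\widetilde Z_t^n&:=\epsilon_n^{-1}\big(RV(X,X)_t^n-[X,X]_t\big)\\
&\tols\widetilde Z_t:=\sqrt{\frac23}\,c\int_0^t\sigma_s\,dW'_s
+2c\sum_{S_p\le t}\Delta X_{S_p}\eta_p
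\end{align*}
as $n\to\infty$, the convergence being $\F$-stable in law.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] We will see that $h(y)=(1-|y|)_+$, an identity which is also Lemma 2
of \cite{browik2010a}. Hence $\eta_p$ has mean $0$ and variance $1/6$. The
constant $2/3$ in the Brownian part arises in the proof as the variance of
$2\eta_p$.
\item[(ii)] The compensator is used only to show that $J$ and $W$ are
independent. The proof therefore covers every finite activity jump process which
is independent of $W$. Fixed times of discontinuity are allowed, and no moments
are required of the number or the size of the jumps.
\item[(iii)] \cite{browik2010b} use the time reversal theory of diffusions and a
partial differential equation for the hitting probabilities. We reverse only the
increments over a short window. These are independent of the past, so that
optional stopping suffices and the result holds conditionally on the past.
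\item[(iv)] The extensions to general random characteristics, irregular grids
and infinite activity which \cite{vetzwi2017} discuss are not addressed here.
\end{itemize}
\end{remark}

\section{Appendix: Proof of Theorem \ref{thm1}} \label{app}

Fix $t>0$, and let $K$ denote positive constants which do not depend on $n$. We
use twice the Fourier series of the periodized normal density,
\begin{align} \label{poisson}
\sum_{m\in\Z}\varphi_z(x+mL)
=\frac1L+\frac2L\sum_{l\ge1}e^{-2\pi^2l^2z/L^2}\cos\frac{2\pi lx}{L}.
\end{align}
With $L=4$ it turns \eqref{dens}, for $|y|\le1$, into
\[
h(y)=\int_0^\infty\sum_{l=1,3,\dots}e^{-\pi^2l^2z/8}\cos\frac{\pi ly}2\,dz
=\frac8{\pi^2}\sum_{l=1,3,\dots}\frac1{l^2}\cos\frac{\pi ly}2=1-|y|,
\]
the last sum being the Fourier series of $1-|y|$ on $[-2,2]$. Write
$\hat h(u)=\int e^{iuy}h(y)\,dy$. The $\F$-conditional characteristic function
of $\widetilde Z_t/(2c)$ is
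\[
\chi(u)=\exp\Big(-\frac{u^2}{12}\int_0^t\sigma_s^2\,ds\Big)
\prod_{S_p\le t}\hat h(u\Delta J_{S_p}).
\]

We first treat the case in which $J$ is a \emph{deterministic} path, with
$\Gamma$ jumps in $(0,t]$, and we set $S_0=0$. The central object is
\[
H_s^n=\delta_n^{-1}\big(X_{s-}-X_{\tau_{j-1}^n}\big),\qquad
\tau_{j-1}^n<s\le\tau_j^n.
\]
This process is adapted and left-continuous, and $|H^n|\le1$ by the definition
of the observation times. Its integral with respect to $X$ behaves as follows.

\begin{lemma} \label{lemjoint}
Let $J$ be deterministic, let $u\in\R$ and $T\ge t$, and let $\theta$ be a
deterministic real step function on $[0,T]$. Then
\[
\E\Big[\exp\Big(i\int_0^T\theta_s\,dW_s+iu\int_0^tH_s^n\,dX_s\Big)\Big]
\to\exp\Big(-\frac12\int_0^T\theta_s^2\,ds\Big)\chi(u).
\]
\end{lemma}

\noindent\textbf{Proof.}
The one further property of $H^n$ that we need is established, independently, in
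Lemma \ref{lemmix} below: for $0\le r<s$ and bounded measurable $f$ on $[-1,1]$,
\begin{align} \label{mix}
\E[f(H_s^n)\mid\F_r]\to\int_{-1}^1f(y)(1-|y|)\,dy\qquad\text{in }L^1.
\end{align}
If $f$ is real and this limit is zero, dominated convergence gives, for every
bounded measurable deterministic $b$,
\begin{align} \label{average}
\E\Big[\Big(\int_0^tb_sf(H_s^n)\,ds\Big)^2\Big]
=2\int_0^t\!\!\int_0^sb_rb_s\,
\E\big[f(H_r^n)\,\E[f(H_s^n)\mid\F_r]\big]\,dr\,ds\to0.
\end{align}

Put $\gamma_s^n=\theta_s+u\sigma_sH_s^n1_{\{s\le t\}}$. The exponential in the
lemma is the product $D^nM_T^n\Pi_\Gamma^n$, where
\begin{gather*}
D^n=\exp\Big(iu\int_0^ta_sH_s^n\,ds-\frac12\int_0^T(\gamma_s^n)^2ds\Big),\\
M_s^n=\exp\Big(i\int_0^s\gamma_v^n\,dW_v+\frac12\int_0^s(\gamma_v^n)^2dv\Big),
\qquad
\Pi_p^n=\prod_{l=1}^p\exp\big(iu\Delta J_{S_l}H_{S_l}^n\big).
\end{gather*}
All three factors are bounded uniformly in $n$ and $s\le T$. By \eqref{average}
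with $f(y)=y$ and with $f(y)=y^2-1/6$,
\[
D^n\pn\exp\Big(-\frac12\int_0^T\theta_s^2\,ds
-\frac{u^2}{12}\int_0^t\sigma_s^2\,ds\Big).
\]
It remains to show that
$\E[M_T^n\Pi_\Gamma^n]\to\prod_{p\le\Gamma}\hat h(u\Delta J_{S_p})$.

Since $dM^n=iM^n\gamma^n\,dW$, the process $M^n$ is a martingale with mean one,
and $\E[|M_s^n-M_r^n|^2]\le K|s-r|$. Let $1\le p\le\Gamma$ and
$S_{p-1}<r<S_p$. As $\Pi_p^n$ is $\F_{S_p}$-measurable and has modulus one, we
have, uniformly in $n$,
\begin{align} \label{rec1}
\E[M_T^n\Pi_p^n]=\E[M_{S_p}^n\Pi_p^n]
=\E[M_r^n\Pi_p^n]+O\big(\sqrt{S_p-r}\big).
\end{align}
As $M_r^n$ and $\Pi_{p-1}^n$ are $\F_r$-measurable, \eqref{mix} gives
\begin{align} \label{rec2}
\E[M_r^n\Pi_p^n]=\hat h(u\Delta J_{S_p})\,\E[M_r^n\Pi_{p-1}^n]+o(1),
\end{align}
and $\E[M_r^n\Pi_{p-1}^n]=\E[M_T^n\Pi_{p-1}^n]$. Letting $n\to\infty$ and then
$r\uparrow S_p$, we find
\[
\E[M_T^n\Pi_p^n]-\hat h(u\Delta J_{S_p})\,\E[M_T^n\Pi_{p-1}^n]\to0.
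\]
The claim follows by induction from $\E[M_T^n\Pi_0^n]=\E[M_T^n]=1$. \qed

\begin{lemma} \label{lemmix}
Let $J$ be deterministic. Then \eqref{mix} holds for all $0\le r<s$ and all
bounded measurable $f:[-1,1]\to\mathbb C$.
\end{lemma}

\noindent\textbf{Proof.}
Let $w=\delta_n^{3/2}$, and take $n$ so large that $r<s-w$ and that $J$ has no
jump in $[s-w,s)$. Write $Y=X/\delta_n$, so that the grid becomes $\Z$, and
$Y_{s-}=k+\xi$ with $k\in\Z$ and $0\le\xi<1$. Read backwards from $s$, the path
is $Y_{s-v}=k+\xi+R_v$ for $0<v\le w$, where
\[
R_v=-\delta_n^{-1}\Big(\int_{s-v}^sa_q\,dq+\int_{s-v}^s\sigma_q\,dW_q\Big),
\qquad 0\le v\le w.
\]
The process $R$ is continuous and Gaussian, has independent increments and is
independent of $\F_r$. For $0<x<1$ and $e\in\{0,1\}$ define
\[
\rho(x)=\inf\{v:x+R_v\notin[0,1]\}\wedge w,\qquad
B_e(x)=\{\rho(x)<w,\ x+R_{\rho(x)}=e\}.
\]

First, the side on which the reversed path exits determines the last
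observation. Precisely, if $\xi>0$, then
\begin{align} \label{side}
H_s^n=\xi\ \text{ on }B_0(\xi),\qquad H_s^n=\xi-1\ \text{ on }B_1(\xi).
\end{align}
Indeed, on $B_0(\xi)$ there is a time $q\in(s-w,s)$ such that $Y_q\in(k-1,k)$
and $Y$ stays in $(k-1,k+1]$ during $[q,s)$. The rescaled interval $A_y/\delta_n$
which is in force at time $q$ contains $Y_q$, so it is $[k-2,k]$, $[k-1,k]$ or
$[k-1,k+1]$. In the third case the current observation is $k$. In the other two
$Y$ leaves the interval before $s$, because $Y_{s-}>k$, and by continuity the
value then observed is $k$. In all cases $[k-1,k+1]$ comes into force and is not
left before $s$. Thus $H_s^n=Y_{s-}-k=\xi$. The case of $B_1(\xi)$ is symmetric.

Second, the exit probabilities are asymptotically those of a fair game:
\begin{align} \label{ruin}
\P(B_0(x))\to1-x,\qquad\P(B_1(x))\to x,\qquad 0<x<1.
\end{align}
The normal variable $R_w$ has variance at least
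$w/(K\delta_n^2)\to\infty$, so $\P(\rho(x)=w)\le\P(|R_w|\le1)\to0$. Further, $R$
differs from a martingale by its mean function, which is bounded by
$Kw/\delta_n\to0$. Since $x+R_{\rho(x)}\in[0,1]$, optional stopping yields
\[
x+o(1)=\E[x+R_{\rho(x)}]=\P(B_1(x))+o(1),
\]
and \eqref{ruin} follows.

Third, $\xi$ is asymptotically uniform, a classical property of fractional parts
\citep{tukey1938}. In $Y_{s-}=Y_r+(Y_{s-w}-Y_r)-R_w$ the middle term is
independent of $\F_r\vee\sigma(R)$ and normal with variance
$z_n=\delta_n^{-2}\int_r^{s-w}\sigma_q^2\,dq\to\infty$. By \eqref{poisson} with
$L=1$, the conditional density of $\xi$ given $\F_r\vee\sigma(R)$ therefore
differs from $1$ on $[0,1)$ by at most $2\sum_{l\ge1}e^{-2\pi^2l^2z_n}\to0$.

We now integrate first over $\xi$ and then over $R$. By \eqref{ruin} and
dominated convergence, the $\F_r$-conditional probability of
$B_0(\xi)\cup B_1(\xi)$ tends to one, and \eqref{side} gives
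\begin{align*}
\E[f(H_s^n)\mid\F_r]
&=\int_0^1\big(f(x)\P(B_0(x))+f(x-1)\P(B_1(x))\big)\,dx+o(1)\\
&\to\int_0^1\big(f(x)(1-x)+f(x-1)x\big)\,dx=\int_{-1}^1f(y)(1-|y|)\,dy.
\end{align*}
All errors are bounded by deterministic null sequences, so the convergence holds
in $L^1$. \qed

\medskip

We can now return to realized variance. Integration by parts gives, for $r<s$,
\[
(X_s-X_r)^2=2\int_{(r,s]}(X_{v-}-X_r)\,dX_v+[X,X]_s-[X,X]_r.
\]
Sum this over the intervals $(\tau_{j-1}^n\wedge t,\tau_j^n\wedge t]$. The left
sides add up to $RV(X,X)_t^n$ plus the square of the last, incomplete increment,
and this square is at most $\delta_n^2$. Hence
\[
\Big|\widetilde Z_t^n-2c\int_0^tH_s^n\,dX_s\Big|\le c^2\epsilon_n.
\]
For deterministic $J$, Lemma \ref{lemjoint} thus shows that
\begin{align} \label{goal}
\E\big[\Psi\,\big(e^{iu\widetilde Z_t^n/(2c)}-\chi(u)\big)\big]\to0,
\qquad u\in\R,
\end{align}
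whenever $\Psi=\exp(i\int_0^T\theta_s\,dW_s)$.

It remains to pass to a random $J$. We use the following standard fact
\citep[Theorem II.4.15]{jacshi2003}: a semimartingale in $\R^d$ which starts at
zero and has deterministic characteristics has independent increments, and their
characteristic functions are given by the L\'evy--Khintchine formula, fixed
times of discontinuity being allowed. This applies to $(W,J)$. Only the first
coordinate has a continuous martingale part and only the second has drift or
jumps, so the formula factorizes. Consequently $W$ and $J$ are independent.

We may therefore condition on the path of $J$, and dominated convergence gives
\eqref{goal} for $\Psi=\Phi\exp(i\int_0^T\theta_s\,dW_s)$ with any bounded
$\sigma(J)$-measurable $\Phi$. By uniqueness of Fourier transforms, these
variables span a dense subspace of $L^1(\sigma(W,J))$. The second factor in
\eqref{goal} is bounded by $2$ and $\sigma(W,J)$-measurable. So \eqref{goal}
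extends to all $\Psi\in L^1(\sigma(W,J))$ and, upon replacing $\Psi$ by
$\E[\Psi\mid W,J]$, to all $\Psi\in L^1(\F)$. For $\Psi\ge0$ with mean one,
L\'evy's continuity theorem under the measure $\Psi\,d\P$ now gives
$\E[\Psi g(\widetilde Z_t^n)]\to\widetilde\E[\Psi g(\widetilde Z_t)]$ for every
bounded continuous $g$, where $\widetilde\E$ is the expectation on the
extension. This is the asserted $\F$-stable convergence. \qed

\begin{thebibliography}{99}

\bibitem[Bibinger and Vetter(2015)]{bibvet2015}
Bibinger, M. and M. Vetter (2015).
Estimating the quadratic covariation of an asynchronously observed
semimartingale with jumps.
\emph{Ann. Inst. Statist. Math.} 67, 707--743.

\bibitem[Brod\'en and Wiktorsson(2010a)]{browik2010a}
Brod\'en, M. and M. Wiktorsson (2010a).
Convergence of an adaptive approximation scheme for the Wiener process.
arXiv:1002.0528.

\bibitem[Brod\'en and Wiktorsson(2010b)]{browik2010b}
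Brod\'en, M. and M. Wiktorsson (2010b).
Hedging errors induced by discrete trading under an adaptive trading strategy.
arXiv:1004.4526.

\bibitem[Fukasawa(2010)]{fukasawa2010}
Fukasawa, M. (2010).
Realized volatility with stochastic sampling.
\emph{Stochastic Process. Appl.} 120, 829--852.

\bibitem[Fukasawa(2011)]{fukasawa2011}
Fukasawa, M. (2011).
Discretization error of stochastic integrals.
\emph{Ann. Appl. Probab.} 21, 1436--1465.

\bibitem[Fukasawa and Rosenbaum(2012)]{fukros2012}
Fukasawa, M. and M. Rosenbaum (2012).
Central limit theorems for realized volatility under hitting times of an
irregular grid.
\emph{Stochastic Process. Appl.} 122, 3901--3920.

\bibitem[Grigorescu and Kang(2002)]{grikan2002}
Grigorescu, I. and M. Kang (2002).
Brownian motion on the figure eight.
\emph{J. Theoret. Probab.} 15, 817--844.

\bibitem[Jacod(2008)]{jacod2008}
Jacod, J. (2008).
Asymptotic properties of realized power variations and related functionals of
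semimartingales.
\emph{Stochastic Process. Appl.} 118, 517--559.

\bibitem[Jacod and Protter(1998)]{jacpro1998}
Jacod, J. and P. Protter (1998).
Asymptotic error distributions for the Euler method for stochastic differential
equations.
\emph{Ann. Probab.} 26, 267--307.

\bibitem[Jacod and Shiryaev(2003)]{jacshi2003}
Jacod, J. and A. N. Shiryaev (2003).
\emph{Limit Theorems for Stochastic Processes} (2nd ed.).
Berlin: Springer.

\bibitem[Li et~al.(2014)]{lietal2014}
Li, Y., P. A. Mykland, E. Renault, L. Zhang, and X. Zheng (2014).
Realized volatility when sampling times are possibly endogenous.
\emph{Econometric Theory} 30, 580--605.

\bibitem[Rootz\'en(1980)]{rootzen1980}
Rootz\'en, H. (1980).
Limit distributions for the error in approximations of stochastic integrals.
\emph{Ann. Probab.} 8, 241--251.

\bibitem[Tukey(1938)]{tukey1938}
Tukey, J. W. (1938).
On the distribution of the fractional part of a statistical variable.
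\emph{Mat. Sbornik} 4(46), 561--562.

\bibitem[Vetter and Zwingmann(2017)]{vetzwi2017}
Vetter, M. and T. Zwingmann (2017).
A note on central limit theorems for quadratic variation in case of endogenous
observation times.
\emph{Electron. J. Stat.} 11, 963--980. arXiv:1605.07056.

\end{thebibliography}

\end{document}
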